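# Heating up ReLU networks: hitting probabilities, thin obstacles and generalization bounds for real weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heat that a data point receives from a classifier's decision boundary is a Brownian hitting probability. We ask how well its average over $m$ training points predicts its average over unseen data. Georgiev, Franken and Mukherjee bounded the gap by $O(\sqrt{q\log r/m})$ for models with $q$ parameters taking $r$ values each.

First, for ReLU networks of depth $L$ whose weights and data are stored on a grid of $r$ values, we replace $q\log r$ by $qL^2\log q+qL\log\log r$. The dependence on the precision thus improves exponentially, and a matching lower bound holds at constant depth.

Second, we remove discreteness altogether. We obtain bounds, with fast rates, for arbitrary real weights and arbitrary data distributions. They apply to the trained network itself and need neither compression nor norm constraints. The main tool is a coupling that steers a Brownian particle from one hyperplane arrangement to another, even when the arrangements differ by far more than the size of their smallest relevant cells.

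## 1 Introduction and background

One way to probe a decision boundary is to release a Brownian particle at a data point and ask whether it reaches a wrong label by time $t$. Georgiev, Franken and Mukherjee (2021) proposed this probability as a measure of robustness and of boundary geometry. For a classifier $g$, we write $\Psi_t(g)$ for its mean over the data distribution and $\hat\Psi_t(g)$ for its mean over the sample. Only the second can be observed. This note studies how far it controls the first.

**Background on generalization estimates.** Following Arora et al. (2018), Georgiev et al. approximate a model $f$ by an *$\eta$-compression* $g$, meaning that the hitting probabilities of $f$ and $g$ differ by less than $\eta$ at the sample points. If $g$ has $q$ parameters with $r$ possible values each, their Proposition 5.1 gives, with high probability and for $t_1\le t_2$,

$$L_0(g)\le\Psi_{t_1}(g)\le\hat\Psi_{t_2}(f)+\eta+O\Big(\sqrt{q\log r/m}\Big).\tag{1}$$

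Here $L_0$ is the classification error. The proof is a union bound over $r^q$ models, so it gives nothing for real weights.

For $L_0$ alone the precision is irrelevant, since ReLU networks of depth $L$ have VC dimension $O(qL\log q)$ (Bartlett et al., 2019). Bounds on the ordinary risk can also be carried from a surrogate back to the original model (Suzuki et al., 2020; Bazinet et al., 2026). These results do not control $\Psi_t$, which depends on the classifier along a whole path.

**Additional related work.** Finite VC dimension does not imply uniform convergence of robust losses (Montasser et al., 2019). It does so for finite perturbation sets, at a cost logarithmic in their size (Attias et al., 2022). Relaxed robust losses are treated by Ashtiani et al. (2023) and Raman et al. (2023). Recently, Montasser (2026) and Hanneke and Shaeiri (2026) showed that robust learning needs only a number of samples linear in the VC dimension. Their learners output votes over many hypotheses, and the guarantees concern the vote. Estimate (1) instead holds for every member of the class, however it was trained. We know of no earlier bound of this kind for Brownian hitting probabilities of deep networks with real weights.

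## 2 Contributions, context and paper outline

Our results for ReLU networks are as follows.

1. For weights and data of finite precision, the complexity $q\log r$ in (1) becomes $qL^2\log q+qL\log\log r$.
2. For real weights, a bound of the same form holds if the data do not concentrate near hyperplanes. It holds for every distribution after adding $qU$, where $U$ is the number of units. The precision is then replaced by an observed margin, again under a double logarithm.
3. All bounds are uniform in the running time and have fast-rate versions.
4. The double logarithm is sharp at constant depth. Without any condition on the data, (1) itself is sharp for $\log q\lesssim\log r\lesssim q$.

Several ingredients are borrowed. Partitioning parameter space layer by layer, and storing labels in the digits of weights, come from Bartlett et al. (1998, 2019). Bounding packing numbers by random sampling is due to Dudley (1978). Coupling by a Girsanov shift is a standard method; see Arnaudon et al. (2006). Hanin and Rolnick (2019) estimate the density of linear regions for random parameters, whereas our local count uses fixed parameters and a random input. The main new ingredient is the stability estimate for hitting probabilities, Proposition A.1.

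The text is arranged as follows.

- (Section 3) We fix notation and explain the two geometric ideas.
- (Section 4) We state the generalization bounds and the lower bound.
- (Appendix A) We prove the hitting estimates and an entropy bound.
- (Appendices B and C) We deduce the generalization bounds and prove the lower bound.

## 3 Motivation and main ideas

### 3.1 Networks seen through Brownian motion

**Notation.** Fix a feed-forward architecture with $n$ inputs, $k\ge2$ linear outputs and $L$ layers, counting the output layer. Hidden units are ReLUs, skip connections are allowed, and each unit has its own bias. There are $U$ units and $q\ge n$ weights and biases, with shared parameters counted with multiplicity. Thus $k,L\le U\le q$.

The sample $(x_i,y_i)_{i\le m}$ is drawn independently from a distribution $D$. Ties count as errors, so the **error set**

$$E_g(y)=\Big\{z\in\mathbb R^n:\max_{y'\ne y}g(z)[y']\ge g(z)[y]\Big\}$$

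is closed. For a standard Brownian motion $\omega$, put

$$\psi_{g,t}(x,y)=\mathbb P\big[x+\omega_u\in E_g(y)\text{ for some }u\in[0,t]\big].$$

Then $\Psi_t(g)$ and $\hat\Psi_t(g)$ are the population and sample means of $\psi_{g,t}$. Balls are closed. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line.

### 3.2 Thin obstacles

A planar Brownian particle hits a disc of radius $\varepsilon$ at unit distance, within unit time, with probability of order $1/\log(1/\varepsilon)$. So $M$ discs of radius $e^{-M}$ can absorb a fixed fraction of the particles. This is the "crushed ice" effect of Rauch and Taylor (1975). Error sets of deep networks can contain very many such obstacles. A time discretization fine enough to see them, or a rounding of the weights fine enough to keep them in place, would be far too expensive.

We record only the *relative* positions of the obstacles, and only to *relative* accuracy. The particle is then pushed by a drift that follows the displacement of the nearest obstacle.

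**Proposition 3.1 (Informal; see Proposition A.1).** *Hitting probabilities of unions of cells in a hyperplane arrangement are determined, up to a small error, by polynomially many inequalities of bounded degree in the coefficients of the hyperplanes.*

### 3.3 Local complexity

A network can have exponentially many linear regions in $U$, but a typical piece of a path is close to few of them.

**Proposition 3.2 (Informal; see Lemma A.2).** *For arbitrary weights and generic biases, a ball of radius $q^{-O(L)}$ around a standard Gaussian point typically meets a bounded number of activation regions.*

This argument needs the particle's position to be random, so it does not apply at time zero. The initial instants are where the precision of the data enters.

## 4 Generalization bounds for hitting probabilities

Let $\mathbb G_b=\{j2^{-b}:j\in\mathbb Z,\ |j|\le4^b\}$ for an integer $b\ge1$. Fix a horizon $T\ge1$. We consider three settings, each with its own complexity $H$.

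**(a) Finite precision.** The parameters and the coordinates of the data lie in $\mathbb G_b$. With $r=|\mathbb G_b|$, put
$$H=qL^2\log q+qL\log\log(rT).$$

**(b) Real weights, diffuse data.** The parameters are arbitrary reals. There are $\Lambda\ge1$ and $\gamma\in(0,1]$ such that $D[\operatorname{dist}(x,\Pi)\le w]\le\Lambda w^\gamma$ for all hyperplanes $\Pi$ and all $w>0$. Put
$$H=qL^2\log q+qL\log\big(\gamma^{-1}\log(8\Lambda Tm)\big).$$

**(c) Real weights, arbitrary data.** Nothing is assumed. Let $w_g>0$ be the minimum of $1$ and the distances $\operatorname{dist}(x_i,E_g(y_i))$ over correctly classified sample points. Put
$$H=qL^2\log q+qU+qL\log\log(8Tm/w_g).$$

Setting (b) includes bounded densities with bounded support, and any data perturbed by isotropic Gaussian noise.

**Theorem 4.1.** *Let $0<\delta<1/2$. In each setting, with probability at least $1-\delta$, every admissible network $g$ and every $t\in(0,T]$ satisfy*

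$$\Psi_t(g)\le\hat\Psi_t(g)+C\sqrt{\frac{H+\log(1/\delta)}m}\tag{2}$$

*and*

$$\Psi_t(g)\le\hat\Psi_t(g)+C\sqrt{\hat\Psi_t(g)\Delta}+C\Delta,\qquad\Delta=\frac{H+qL^2\log m+\log(1/\delta)}m.\tag{3}$$

Monotonicity in $t$ gives the direct counterpart of (1).

**Corollary 4.2.** *On the same event, if an admissible $g$ is an $\eta$-compression of a classifier $f$ and $0<t_1\le t_2\le T$, then*

$$L_0(g)\le\Psi_{t_1}(g)\le\hat\Psi_{t_2}(f)+\eta+C\sqrt{\frac{H+\log(1/\delta)}m}.$$

In settings (b) and (c), every network with the given architecture is admissible. One may therefore take $g=f$ and drop $\eta$. In setting (a) with $b=q$ and constant $L$ and $T$, the complexity falls from $q^2$ to $q\log q$.

The theorem rests on an entropy estimate that holds without any assumption on the data. For $S\ge2$, define $\psi^S_{g,t}$ like $\psi_{g,t}$, but observe the path only at times in $\{0\}\cup[e^{-S}t,t]$.

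**Theorem 4.3.** *Let $\mu$ be a finitely supported probability measure on labelled points, and let $0<\varepsilon\le1/2$. The functions $\psi^S_{g,t}$, for all real parameters and all $t>0$, have an $\varepsilon$-net in $L^1(\mu)$ whose cardinality has logarithm at most*
$$CqL\big(L\log(q/\varepsilon)+\log S\big).$$

**Sharpness.** The next statement shows that the dependence on precision is real.

**Proposition 4.4.** *Let $p\ge2$ and $\log_2p\le a\le p$ be integers. There are an architecture with $L=4$ and $q\asymp p$, an integer $b\ge a+3$ with $\log b\asymp a$, and a distribution with data in $\mathbb G_b^n$, such that for every $m$*

$$\mathbb E\sup_g\big(\Psi_1(g)-\hat\Psi_1(g)\big)\ge c_0\min\big(1,\sqrt{pa/m}\big).$$

*The supremum is over networks with parameters in $\mathbb G_{a+3}$.*

This example falls under setting (a) with $H\asymp pa\asymp q\log\log r$. So (2) is optimal at constant depth in the range $\log q\lesssim\log\log r\lesssim q$. We also have $pa\asymp q\log|\mathbb G_{a+3}|$. Hence (1) cannot be improved in the corresponding range if only the precision of the weights is restricted.

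Our bounds are specific to ReLU networks, while (1) holds for any finite family. The complexity in (1) also remains the smaller one when $\log r\ll L^2\log q$. We do not know whether $L^2$ can be lowered to the factor $L$ of the VC bound.

## Appendix A: Hitting estimates, local complexity and entropy

### A.1 Stability of hitting probabilities

For an affine function $\ell$ on $\mathbb R^n$, put $\bar\ell=\ell/|\nabla\ell|$ if $\ell$ is nonconstant, and $\bar\ell=\operatorname{sign}\ell$ otherwise. Given a list $(\ell_i)$, define

$$\ell_{ij}=\overline{\bar\ell_j-\langle\nabla\bar\ell_j,\nabla\bar\ell_i\rangle\bar\ell_i},\qquad N_{ij}(z)=\bar\ell_i(z)\nabla\bar\ell_i+\ell_{ij}(z)\nabla\ell_{ij}.$$

On $\{\ell_i=0\}$, the functions $\ell_{ij}$ and $\ell_j$ have the same sign. If $\bar\ell_i$ and $\ell_{ij}$ are both nonconstant, their gradients are orthonormal. In that case $z-N_{ij}(z)$ is the orthogonal projection of $z$ onto $\{\ell_i=\ell_j=0\}$.

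**Definition 1.** The *$K$-signature* of the list records whether each coefficient of each $\bar\ell_i$, $\ell_{ij}$ and $N_{ij}-N_{i'j'}$ is less than, equal to or greater than each of the numbers $0$ and $\pm e^{l/K}$, for integers $|l|\le K^2$.

Suppose two lists have the same $K$-signature. Then corresponding coefficients $a,a'$ have the same sign, and

$$\text{either}\quad|a|,|a'|>e^K\quad\text{or}\quad|a-a'|\le2|a|/K+e^{-K}.\tag{4}$$

**Proposition A.1.** *Let $X\ge n$ be an integer larger than an absolute constant, and put $K=X^{23}$. Let $(\ell_i)$ and $(\ell_i')$ be lists of at most $X$ affine functions with the same $K$-signature. For a family $\mathcal I$ of index sets, put $E=\bigcup_{I\in\mathcal I}\bigcap_{i\in I}\{\ell_i\ge0\}$, and define $E'$ likewise. Then for every Borel set $G$,*

$$\mathbb P\big[\omega\text{ meets }E\text{ in }[\tfrac1X,1-\tfrac1X],\ \omega_1\in G\big]\le\mathbb P\big[\omega\text{ meets }E'\text{ in }[0,1],\ \omega_1\in G\big]+\frac CX.$$

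*Proof.* Assume both lists are normalized. Put $\kappa=X^{-13}$, $\zeta=e^{-X^4}$ and $J=[\frac1{2X},1]$. Primes refer to the second list.

**Step 1: displacement fields.** Call a function $\ell$ among the $\ell_i,\ell_{ij}$ *near* if it is nonconstant and $|\ell(0)|\le4X$. By (4):

- If $\ell$ is near, then $\ell'$ is nonconstant and $|\ell-\ell'|\le\kappa$ on $B(0,X)$.
- Otherwise, $\ell$ and $\ell'$ have the same constant sign on $B(0,2X)$.

A *frame* is a pair $\alpha=(i,j)$ with $\ell_i$ and $\ell_{ij}$ both near. Let $\Theta_\alpha=(\ell_i,\ell_{ij}):\mathbb R^n\to\mathbb R^2$, with linear part $A_\alpha$. Then

$$N_\alpha(z)=A_\alpha^{\top}\Theta_\alpha(z)=Q_\alpha z+c_\alpha,$$

where $Q_\alpha$ is an orthogonal projection of rank two, $Q_\alpha c_\alpha=c_\alpha$ and $|c_\alpha|\le6X$. Put

$$d_\alpha=|\Theta_\alpha|=|N_\alpha|,\qquad V_\alpha=N_\alpha-N_\alpha'.$$

By (4), $\|A_\alpha-A_\alpha'\|\le\kappa$. Likewise, $V_\alpha$ is $\kappa$-Lipschitz and is bounded by $\kappa$ on $B(0,X)$. Since $\Theta_\alpha'(z+V_\alpha(z))=A_\alpha'A_\alpha^\top\Theta_\alpha(z)$, every vector $h$ satisfies

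$$|\Theta'_\alpha(z+h)-\Theta_\alpha(z)|\le\kappa d_\alpha(z)+|h-V_\alpha(z)|.\tag{5}$$

Add a dummy index $0$ with $d_0=1$ and $V_0=0$. The function $\rho=\min_\alpha d_\alpha\le1$ is 1-Lipschitz.

**Step 2: a good event.** We claim that, with probability at least $1-C/X$, all of the following hold.

1. On $[0,1]$ we have $|\omega_u|\le X$ and $|\omega_u-\omega_v|\le X^3\max(|u-v|,\zeta^3)^{1/2}$.
2. Every nonconstant $\ell_i$ satisfies $|\ell_i(\omega_{1/X})|\ge X^{-3}$.
3. We have $\rho(\omega_u)\ge\zeta$ on $J$, and $\int_J\rho(\omega_u)^{-2}du\le X^8$.
4. At every point $\omega_u$ with $u\in J$, all indices satisfy $|V_\alpha-V_\beta|\le\kappa(d_\alpha+d_\beta)$.

The first bound in item 1 is Doob's inequality. For the second, there are at most $2e^{3X^4}$ dyadic intervals of length $\lambda\ge\zeta^3$. On each, the oscillation exceeds $X^3\sqrt\lambda/3$ with probability at most $CXe^{-c_0X^5}$. Item 2 follows because $\ell_i(\omega_{1/X})$ has density at most $\sqrt X$.

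For item 3, note that $\Theta_\alpha(\omega)$ is a planar Brownian motion whose density is at most $X/\pi$ after time $1/(2X)$. Its expected time in $B(0,\zeta)$ during $[\frac1{2X},2]$ is thus at most $2X\zeta^2$. Started in that disc, its expected time there during the next unit interval is at least

$$\int_{\zeta^2}^1\frac{\zeta^2}{2u}e^{-2\zeta^2/u}\,du\ge c_0\zeta^2X^4.$$

By the strong Markov property, it meets the disc during $J$ with probability at most $CX^{-3}$. There are at most $X^2$ frames. The density bound also gives $\mathbb E\int_J\max(\rho(\omega_u),\zeta)^{-2}du\le CX^7$, and Markov's inequality completes item 3.

Item 4 follows from item 1 if one index is $0$. For two frames, the projections have equal rank, so

$$a:=\|Q_\alpha-Q_\beta\|=\|Q_\beta(\mathrm{Id}-Q_\alpha)\|\le1.$$

Write $d=d_\alpha+d_\beta$ and $c_{\alpha\beta}=c_\beta-Q_\beta c_\alpha$. Evaluating $N_\beta$ at $z-N_\alpha(z)$ gives

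$$|Q_\beta(\mathrm{Id}-Q_\alpha)z+c_{\alpha\beta}|\le d(z).\tag{6}$$

If $a>0$, choose unit vectors $v\in\ker Q_\alpha$ and $v'$ with $(\mathrm{Id}-Q_\alpha)Q_\beta v'=av$. Then

$$\big(\Theta_\alpha(\omega_u),\ \langle v,\omega_u\rangle+\langle v',c_{\alpha\beta}\rangle/a\big)$$

is a three-dimensional Brownian motion. By (6), it lies in $B(0,2X^{-6})$ whenever $d(\omega_u)<X^{-6}a$. From a point $y$, it ever reaches this ball with probability at most $2X^{-6}/|y|$. At time $1/(2X)$, the mean of $1/|y|$ is at most $C\sqrt X$. Summing over at most $X^4$ pairs, we may assume that $a\le X^6d(\omega_u)$ throughout $J$, for every pair.

At such a point, (6) and item 1 give $|c_{\alpha\beta}|\le d+Xa$. Also $c_\beta-c_\alpha=c_{\alpha\beta}+(Q_\beta-Q_\alpha)c_\alpha$. So all coefficients of $N_\alpha-N_\beta$ are at most $8X^7d$ in absolute value. They are also at most $12X<e^K$. By (4) and $d\ge\zeta$,

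$$|V_\alpha-V_\beta|\le2X^2\big(16X^7d/K+e^{-K}\big)\le\kappa d.$$

This proves item 4.

**Step 3: the shift.** Define stopping times by

$$\tau_0=\frac1{2X},\qquad\tau_{l+1}=\tau_l+X^{-7}\max(\rho(\omega_{\tau_l}),\zeta)^2.$$

Let $v_l=V_\alpha(\omega_{\tau_l})$, where $\alpha$ is the first index attaining $\rho(\omega_{\tau_l})$, and put $v_{-1}=v_0$. On $[\tau_l,\tau_{l+1}]$, let $\tilde h$ move linearly from $v_{l-1}$ to $v_l$. This process is adapted, because $\tau_{l+1}$ is known at time $\tau_l$.

On the good event, the path moves by at most $\rho(\omega_{\tau_l})/2$ during step $l$. Let $u\le1$ belong to this step. Let $z$ be one of the points at which $v_{l-1}$ and $v_l$ were chosen, and let $\alpha$ be the index chosen there. Then $\rho(z)\asymp\rho(\omega_u)$ and $|z-\omega_u|+d_\alpha(\omega_u)\le C\rho(\omega_u)$. By item 4, every index $\beta$ satisfies

$$|V_\alpha(z)-V_\beta(\omega_u)|\le\kappa|z-\omega_u|+\kappa(d_\alpha+d_\beta)(\omega_u)\le C\kappa d_\beta(\omega_u).$$

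Taking $\beta$ to attain $\rho(\omega_u)$ gives $|v_l-v_{l-1}|\le C\kappa\rho(\omega_u)$. Consequently

$$|\tilde h_u-V_\beta(\omega_u)|\le C\kappa d_\beta(\omega_u),\qquad|\tilde h_u|\le C\kappa,\qquad\Big|\frac{d\tilde h_u}{du}\Big|\le\frac{C\kappa X^7}{\rho(\omega_u)}.\tag{7}$$

Let $\chi$ be the piecewise linear cutoff that vanishes on $[0,\frac1{2X}]$ and at $1$, and equals one on $J'=[\frac1X,1-\frac1{2X}]$. Put $h=\chi\tilde h$, and freeze $h$ if its energy $\int|\dot h|^2$ reaches $X^{-2}$. On the good event, (7) and item 3 bound the energy by $C\kappa^2X^{22}=CX^{-4}$. So on that event no freezing occurs, and $h_1=0$.

Put $\omega'=\omega+h$. By Girsanov's theorem, $\omega'$ is a Brownian motion under a measure $\mathbb Q$ with $\mathrm{KL}(\mathbb P\|\mathbb Q)\le X^{-2}/2$. By Pinsker's inequality, its law under $\mathbb P$ is within $1/X$ of Wiener measure in total variation.

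On the good event, $\omega'$ stays in $B(0,2X)$ and $\omega'_1=\omega_1$. By (5) and (7), for $u\in J'$, every frame $\alpha$ and every near $\ell_i$,

$$|\Theta_\alpha'(\omega'_u)-\Theta_\alpha(\omega_u)|\le C\kappa d_\alpha(\omega_u),\qquad|\ell_i'(\omega_u')-\ell_i(\omega_u)|\le C\kappa.\tag{8}$$

**Step 4: the shifted path meets $E'$.** Let $\tau$ be the first time $u\ge1/X$ with $\omega_u\in E$. Suppose $\tau\le1-1/X$.

If $\tau=1/X$, then on the good event item 2, Step 1 and (8) show that each $\ell_i'(\omega'_\tau)$ has the sign of $\ell_i(\omega_\tau)$. Hence $\omega_\tau'\in E'$.

If $\tau>1/X$, take the first $I\in\mathcal I$ whose polyhedron contains $\omega_\tau$. This point is not interior to the polyhedron, so some nonconstant $\ell_i$ with $i\in I$ vanishes there. Take the first such $i$. Let $\rho_*$ be the minimum of $1$ and the numbers $d_{(i,j)}(\omega_\tau)$, over frames with first index $i$. These choices are known at time $\tau$.

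When $\rho_*>0$, apply the strong Markov property and the reflection principle. Except with conditional probability $CX^{-3/2}$, the process $\ell_i(\omega)$ reaches both values $\pm X^{-5}\rho_*$ during $[\tau,\tau+X^{-7}\rho_*^2]\subset J'$.

Suppose this happens together with the good event. Then $\ell_i$ is near, $\rho_*\ge\zeta$, and the path moves by at most $\rho_*/2$ during this interval. By (8), $|\ell_i'(\omega')-\ell_i(\omega)|\le C\kappa\rho_*<X^{-5}\rho_*$ there. So $\ell_i'(\omega_v')=0$ at some time $v$ in the interval.

Let $j\in I$, so that $\ell_{ij}(\omega_\tau)\ge0$. If $\ell_{ij}$ is not near, Step 1 gives $\ell_{ij}'(\omega_v')\ge0$. Otherwise $(i,j)$ is a frame, and $d:=\ell_{ij}(\omega_\tau)=d_{(i,j)}(\omega_\tau)\ge\rho_*$. Then (8) gives

$$\ell'_{ij}(\omega_v')\ge d/2-C\kappa d>0.$$

In both cases $\ell_j'(\omega_v')\ge0$. Hence $\omega'_v\in E'$, and the total variation bound of Step 3 finishes the proof. ∎

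### A.2 Activation regions near a Gaussian point

We enlarge the network parameter $\theta$ to $\vartheta=(\theta,s,c)\in\mathbb R^q\times(0,\infty)\times\mathbb R$. For a fixed labelled point $(x,y)$, evaluate the network at $x+sz$. Replace its last layer by the $k-1$ units $g[y']-g[y]+c$, for $y'\neq y$. Let $E_\vartheta$ be the set of $z$ at which one of these is nonnegative, and put

$$\varphi_\vartheta(x,y)=\mathbb P\big[\omega\text{ meets }E_\vartheta\text{ in }[e^{-S},1]\big].$$

By scaling, $\psi^S_{g,t}=\max\big(\mathbf 1[x\in E_g(y)],\ \varphi_{(\theta,\sqrt t,0)}\big)$.

A *pattern* $\sigma$ of length $l$ assigns a sign $\pm1$ to each unit in the first $l$ layers. Write $\sigma|j$ for its restriction to the first $j$ layers. Replacing each earlier ReLU by the identity or by zero, according to its sign, turns the input of unit $i$ into an affine function $\ell_i^\sigma(z)$. Its coefficients are polynomials in $\vartheta$ of degree at most $L+1$. For $\sigma$ of length $l$, put

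$$P_\sigma=\{z:\sigma_i\ell_i^\sigma(z)\ge0\text{ for all }i\text{ in layer }l\},\qquad C_\sigma=\bigcap_{j\le l}P_{\sigma|j}.$$

Then $E_\vartheta$ is the union of the $C_\sigma$ over patterns of length $L$ with a plus in the last layer.

For $\sigma$ of length $l-1$ and a set $I$ of units in layer $l$, let $F_I^\sigma$ be the common zero set of the $\ell_i^\sigma$ with $i\in I$. In particular $F^\sigma_\emptyset=\mathbb R^n$. Call $\vartheta$ *generic* if, for every label, each nonempty $F_I^\sigma$ has codimension $|I|$. This does not depend on $x$ or $s$. It holds for almost every choice of biases, since the gradients do not depend on the biases and each layer's biases move its constant terms freely.

We use one elementary fact repeatedly.

> **Nearest points.** The point of a nonempty polyhedron nearest to $z$ is the projection of $z$ onto the common zero set of the constraints that vanish at that point.

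For a ball $B$, let $\mathcal L_l(B)$ consist of the patterns $\sigma$ of length $l$ for which every $P_{\sigma|j}$ meets $B$. The list $\mathcal L_0(B)$ contains only the empty pattern. Put

$$W_l(B)=\sum_{\sigma\in\mathcal L_{l-1}(B)}\ \sum_Iq^{|I|}\,\mathbf 1[F_I^\sigma\cap B\ne\emptyset].$$

Then $|\mathcal L_l(B)|\le W_l(B)$. To see this, assign to each listed extension $\sigma'$ of $\sigma$ the set $I$ of constraints vanishing at the point of $P_{\sigma'}$ nearest to the centre. The set $I$ determines that point, and hence all signs outside $I$. So at most $2^{|I|}\le q^{|I|}$ extensions receive the same $I$.

Call $B$ *$M$-light* if $W_l(B)\le M$ for all $l\le L$.

**Lemma A.2.** *Let $\vartheta$ be generic, $\Gamma\ge q$ and $u>0$. The ball $B(\omega_u,\Gamma^{-4L}\sqrt u)$ fails to be $M$-light with probability at most $eL/M+2\Gamma^2e^{-\Gamma^3/8}$.*

*Proof.* Put $R_l=\Gamma^{-4l}\sqrt u$. Realize $\omega_u$ as $Y_L$, where $Y_l=Y_{l-1}+q^2R_l\xi_l$. Here the $\xi_l$ are independent standard Gaussian vectors, and the independent Gaussian $Y_0$ carries the remaining variance.

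Define $\mathcal L_l'$ and $W_l'$ as above, but test layer $j$ against the ball $B(Y_j,R_j)$. Again $|\mathcal L_l'|\le W_l'$. Given $Y_0,\dots,Y_{l-1}$, a fixed affine subspace of codimension $d$ meets $B(Y_l,R_l)$ with probability at most $q^{-2d}$. If layer $l$ has $U_l$ units, it follows that

$$\mathbb EW_l'\le(1+1/q)^{U_l}\,\mathbb E|\mathcal L_{l-1}'|.$$

By induction, $\mathbb EW_l'\le e$.

The balls are nested if $|\xi_l|\le\Gamma^2/2$ for all $l$. This fails with probability at most $2Lne^{-\Gamma^4/(8n)}$. When they are nested, $W_l(B(Y_L,R_L))\le W_l'$. Markov's inequality finishes the proof. ∎

### A.3 Records along a path

Let $\Gamma\ge\max(q,\log S)$ be an integer larger than an absolute constant. Put

$$N=\lceil S\rceil\Gamma^{8L+4},\qquad M=\Gamma^2N,\qquad X=(\Gamma^2MN)^2,$$

and, for $j\ge-1$,

$$u_j=e^{-S(1-j/N)},\qquad\lambda_j=u_{j+1}-u_j,\qquad B_j=B(\omega_{u_j},\Gamma^{-4L}\sqrt{u_j}).$$

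**Definition 2.** The *record* of $\vartheta$ at $(x,y,\omega)$ has one entry for each $0\le j<N$. If $B_j$ is not $M$-light, the entry is a fixed symbol. Otherwise it consists of $\mathcal L_L(B_j)$ and the $X^{23}$-signature of the functions

$$v\mapsto\sigma_i\ell_i^\sigma\big(\omega_{u_j}+\sqrt{\lambda_j}\,v\big),\qquad\sigma\in\mathcal L_L(B_j),\quad i\text{ any unit},$$

taken in a fixed order. There are at most $qM\le X$ such functions.

**Lemma A.3.** *For generic $\vartheta,\vartheta'$ and every $(x,y)$,*
$$|\varphi_\vartheta(x,y)-\varphi_{\vartheta'}(x,y)|\le\mathbb P[\text{their records differ}]+C/\Gamma.$$

*Proof.* **Step 1: localization.** We have $u_{j+2}-u_j\le3\Gamma^{-8L-4}u_j$. So, given $\omega_{u_j}$, the path leaves $B_j$ during $[u_j,u_{j+2}]$ with probability at most $2\Gamma e^{-\Gamma^3/6}$. Since $\log N\le C\Gamma\log\Gamma$, this is at most $1/(\Gamma N)$. By Lemma A.2, outside an event of probability $C/\Gamma$, all balls $B_{-1},\dots,B_{N-1}$ are $M$-light for $\vartheta$ and no such exit occurs.

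**Step 2: the grid times.** For $0\le j\le N$, put $I_j=[u_j-\lambda_{j-1}/X,\ u_j+\lambda_j/X]$. Given $\omega_{u_{j-1}}$, the path meets a fixed hyperplane during $I_j$ with probability at most $CX^{-1/2}$. Indeed, the signed distance at the start of $I_j$ has density at most $C\lambda_{j-1}^{-1/2}$. Its oscillation over $I_j$ is independent of that distance and has mean at most $C(\lambda_{j-1}/X)^{1/2}$.

When $B_{j-1}$ is light, apply this to the at most $qM$ hyperplanes belonging to its list. The total failure probability is at most $C(N+1)qMX^{-1/2}\le C/\Gamma$. Outside this event and that of Step 1, membership of the path in $E_\vartheta$ is constant on every $I_j$. A hit during $[u_0,u_N]$ then forces a hit during one of the intervals

$$J_j=[u_j+\lambda_j/X,\ u_{j+1}-\lambda_j/X],\qquad0\le j<N.$$

**Step 3: comparison.** Condition on all the points $\omega_{u_j}$. Let $p_j$ be the conditional probability of meeting $E_\vartheta$ in $J_j$. Let $p_j'$ be that of meeting $E_{\vartheta'}$ in $[u_j,u_{j+1}]$. Both depend only on $(\omega_{u_j},\omega_{u_{j+1}})$.

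Let $\mathcal A_j$ be the event that $B_j$ is light for $\vartheta$ and the two $j$th entries agree. It depends only on $\omega_{u_j}$. On $\mathcal A_j$, the listed error regions for $\vartheta$ cover $E_\vartheta\cap B_j$, and the corresponding regions for $\vartheta'$ lie in $E_{\vartheta'}$. Apply Proposition A.1 after rescaling, with $G$ the set of endpoints where $p_j>p_j'$. This gives

$$\mathbb E\big[(p_j-p_j')_+\mathbf 1_{\mathcal A_j}\big]\le C/X+1/(\Gamma N).$$

The bridges between grid times are conditionally independent. Therefore

$$\varphi_\vartheta-\varphi_{\vartheta'}\le\mathbb E\Big[\prod_j(1-p_j')-\prod_j(1-p_j)\Big]+\frac C\Gamma\le\mathbb P\Big[\bigcup_j\mathcal A_j^c\Big]+\sum_j\mathbb E\big[(p_j-p_j')_+\mathbf 1_{\mathcal A_j}\big]+\frac C\Gamma.$$

By Step 1, this is at most $\mathbb P[\text{the records differ}]+C/\Gamma$. Exchange $\vartheta$ and $\vartheta'$ to conclude. ∎

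### A.4 Counting records

We use Warren's bound (Warren, 1968; see also Bartlett et al., 2019). It implies that $\nu$ polynomials of degree at most $d$ in $v$ real variables realize at most $(C\nu d)^v$ sign vectors in $\{-,0,+\}^\nu$.

**Lemma A.4.** *At any $m'$ fixed triples $(x,y,\omega)$, generic parameters produce at most $(m'X)^{CqL}$ vectors of records.*

*Proof.* We refine a partition of parameter space in $L+2$ rounds. Before round $l\le L$, on each part and for each of the $m'N$ balls, either the ball is known not to be light, or $\mathcal L_{l-1}$ is fixed and has at most $M$ members.

In the latter case, consider every $\sigma\in\mathcal L_{l-1}$ and every $I$ in layer $l$ with $q^{|I|}\le qM$. There are at most $2qM$ such sets $I$. By genericity, $F_I^\sigma$ is nonempty exactly when the Gram determinant of the gradients is nonzero. In that case, the projection $z_I$ of the centre onto $F_I^\sigma$ is rational in $\vartheta$, by Cramer's rule. Record:

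- the sign of this determinant;
- whether $z_I$ lies in the ball;
- the signs of $\ell_i^\sigma(z_I)$ for all $i$ in layer $l$.

These data decide whether $W_l\le M$. Indeed, if a larger $I$ contributes to $W_l$, then so does a subset $I'$ with $M<q^{|I'|}\le qM$. When $W_l\le M$, they also determine $\mathcal L_l$, by the nearest-point fact.

Two more rounds determine the signatures. For nonconstant $\ell_i$, the function $\ell_{ij}$ is the normalization of $|\nabla\ell_i|^2\ell_j-\langle\nabla\ell_j,\nabla\ell_i\rangle\ell_i$. First record the signs of the coefficients of all these functions and of the $\ell_i$. On each resulting part, every coefficient in Definition 1 has the form $P/\sqrt Q$, for polynomials $P$ and $Q>0$ of degree $O(L)$. Its position relative to a threshold $a$ is fixed by the signs of $P$ and $P^2-a^2Q$.

On each part, each round uses at most $m'X^C$ polynomials of degree at most $Cq^2$ in $q+2$ variables. Multiplying Warren's bounds over the rounds proves the lemma. ∎

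### A.5 Proof of Theorem 4.3

Take $\Gamma=\lceil\max(q,\log S,C/\varepsilon)\rceil$, so that the error in Lemma A.3 is at most $\varepsilon/2$. Suppose $R\ge2$ generic parameters give functions $\varphi_\vartheta$ at mutual $L^1(\mu)$ distance greater than $\varepsilon$. For $(x,y)\sim\mu$ and an independent path, any two of their records differ with probability greater than $\varepsilon/2$.

Draw $m'=\lceil4\varepsilon^{-1}\log R\rceil$ independent triples. A given pair of parameters has equal records on all of them with probability at most $R^{-2}$. So some draw separates all pairs, and Lemma A.4 gives

$$\log R\le CqL\log(X\log R).$$

Since $X\ge qL$, this implies

$$\log R\le CqL\log X\le CqL\big(L\log(q/\varepsilon)+\log S\big).$$

The last step uses $L\log\log S\le L\log L+\log S$. A maximal separated set is therefore a net of the required size for the generic functions.

Now let $\theta$ be arbitrary and $c>0$. Perturb its biases to obtain a generic $\vartheta=(\theta',s,c)$, changing every output by at most $c/2$ uniformly in the input. Then

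$$E_{(\theta,s,0)}\subset E_\vartheta\subset E_{(\theta,s,2c)}.$$

Paths on $[e^{-S},1]$ have compact range, so $\varphi_\vartheta\to\varphi_{(\theta,s,0)}$ pointwise as $c\downarrow0$. The same net therefore covers these limits.

Finally, consider the indicators $\mathbf 1[x\in E_g(y)]$. Applying Warren's bound layer by layer shows that they realize at most $(m'q)^{CqL}$ vectors on $m'$ points. The same sampling argument gives them a net with logarithmic size at most $CqL\log(q/\varepsilon)$. Take pairwise maxima of the two nets and replace $\varepsilon$ by $\varepsilon/2$. ∎

## Appendix B: Generalization bounds

### B.1 From entropy to generalization

All our losses are jointly Borel in the parameters and the data, so the suprema below are universally measurable. Write $\hat D$ for the empirical measure.

**Lemma B.1.** *Let $\mathcal F$ be a class of $[0,1]$-valued functions on a set carrying $D$, and let $H_0\ge H_1\ge1$. Suppose that for every finitely supported $\mu$ on this set and every $\varepsilon\le1/2$, the class has an $\varepsilon$-net in $L^1(\mu)$ of size at most $e^{H_0}\varepsilon^{-H_1}$. Then with probability at least $1-\delta$, every $\phi\in\mathcal F$ satisfies*

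$$|D\phi-\hat D\phi|\le C\sqrt{\frac{H_0+\log(1/\delta)}m},\qquad D\phi\le\hat D\phi+C\sqrt{\Delta_0\,\hat D\phi}+C\Delta_0,$$

*where $\Delta_0=(H_0+H_1\log m+\log(1/\delta))/m$.*

*Proof.* Let $\mathcal N$ denote covering numbers. The uniform entropy inequality (van der Vaart and Wellner, 1996, Theorem 2.14.1) states that

$$\mathbb E\sup_\phi|D\phi-\hat D\phi|\le\frac C{\sqrt m}\sup_\mu\int_0^1\sqrt{1+\log\mathcal N(\varepsilon,\mathcal F,L^2(\mu))}\,d\varepsilon.$$

An $\varepsilon^2$-net in $L^1$ is an $\varepsilon$-net in $L^2$, so the right side is at most $C\sqrt{H_0/m}$. The bounded differences inequality gives the first claim.

The second claim is trivial for $m<16$. For $m\ge16$, Theorem 6 of Maurer and Pontil (2009) states that, with probability at least $1-\delta$, all $\phi$ satisfy

$$D\phi-\hat D\phi\le\sqrt{\frac{18\hat V(\phi)\log(10\mathcal N_\infty/\delta)}m}+\frac{15\log(10\mathcal N_\infty/\delta)}{m-1}.$$

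Here $\hat V(\phi)\le2\hat D\phi$ is the sample variance. The number $\mathcal N_\infty$ is the largest sup-norm covering number of $\mathcal F$ on $2m$ points at scale $1/m$. It is bounded by our hypothesis, with $\mu$ uniform on those points and $\varepsilon=1/(4m^2)$. Use confidence $\delta/2$ for each claim. ∎

### B.2 Proof of Theorem 4.1

By Theorem 4.3, Lemma B.1 applies to the functions $\psi^S_{g,t}$ with $H_0=C(qL^2\log q+qL\log S)$ and $H_1=CqL^2$. It remains to restore the initial time interval. Put

$$\iota_{g,w}(x,y)=\mathbf 1[0<\operatorname{dist}(x,E_g(y))\le w].$$

For $t\le T$, Doob's inequality gives

$$\psi^S_{g,t}\le\psi_{g,t}\le\psi_{g,t}^S+\iota_{g,w}+nTe^{-S}/w^2.\tag{9}$$

**Setting (a).** At grid points, the outputs are integer multiples of $2^{-b(L+1)}$. Each output is $(q2^b)^L$-Lipschitz. Hence $\iota_{g,w}$ vanishes on the grid for $w=\frac14q^{-L}2^{-b(2L+1)}$.

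Given $\varepsilon$, take $S=\log(8nT/(\varepsilon w^2))$. By (9), $\psi_{g,t}$ is within $\varepsilon$ of $\psi^S_{g,t}$ on the grid. Moreover,

$$\log S\le C\log(q/\varepsilon)+\log\log(rT).$$

So the functions $\psi_{g,t}$ themselves satisfy the hypothesis of Lemma B.1, with $H_0=CH$ and $H_1=CqL^2$. This proves (2) and (3).

**Setting (b).** Suppose $\iota_{g,w}(x,y)=1$. Then $x$ is within distance $w$ of a hyperplane bounding one of the polyhedra that make up $E_g(y)$. For fixed $g$, there are at most $q^22^q$ such hyperplanes over all labels. Choose

$$w=(q^22^q\Lambda m)^{-1/\gamma},\qquad S=\log(8nTm/w^2).$$

Then (9) gives $\Psi_t(g)\le D\psi^S_{g,t}+2/m$ and $\hat D\psi^S_{g,t}\le\hat\Psi_t(g)$. Since $S\le Cq\gamma^{-1}\log(8\Lambda Tm)$, Lemma B.1 proves both claims.

**Setting (c).** Fix $w$. By the nearest-point fact, $\iota_{g,w}(x,y)$ is determined by projecting $x$ onto the zero set of each independent set of constraints in each pattern, and testing feasibility and distance. This takes at most $Cq4^U$ polynomial signs of degree at most $Cq^2$. So these indicators realize at most $(mq2^U)^{Cq}$ vectors on $2m$ points.

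For $j\ge1$, put

$$w_j=\exp(-e^j),\qquad S_j=\log(8nTm/w_j^2),\qquad\delta_j=2^{-j-1}\delta.$$

By the Maurer–Pontil inequality, with probability at least $1-\delta_j$, every $g$ with $\hat D\iota_{g,w_j}=0$ satisfies

$$D\iota_{g,w_j}\le C\,\frac{qU+q\log(qm)+j+\log(1/\delta)}m.\tag{10}$$

Also apply Lemma B.1 to the functions $\psi^{S_j}_{g,t}$ with confidence $\delta_j$. All these statements hold together with probability at least $1-\delta$.

Given $g$, take the least $j$ with $w_j<w_g$. Then $\hat D\iota_{g,w_j}=0$, and

$$j+\log S_j\le C\log q+C\log\log(8Tm/w_g).$$

Combining Lemma B.1 with (9) and (10) gives (3). For (2), we may assume $H+\log(1/\delta)\le m$, since the claim is trivial otherwise. The right side of (10) is then absorbed, using $q\log m\le q\log q+2\sqrt{qm}$. ∎

## Appendix C: Proof of the lower bound

We prove Proposition 4.4. The network stores $p$ integers $w_i\in\{0,\dots,2^a-1\}$. The particle guesses their binary digits, and the network checks the guess.

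**Step 1: the network.** The input is $(\xi,\xi',z_0,z)\in\mathbb R^p\times\mathbb R^a\times\mathbb R\times\mathbb R^a$. Put

$$\beta_l=(z_l)_+-(z_l-z_0)_+,\qquad\pi_l=\big(z_0/2-|z_l-z_0/2|\big)_+,\qquad v=\Big(\sum_{l=1}^a2^{l-1}\beta_l\Big)_+,$$

$$V=\sum_{l=1}^a\Big[\pi_l+(|z_l|-10z_0)_++\big(z_0-\beta_l-(\xi'_l)_+\big)_+\Big]+\sum_{i=1}^p\big(|v-w_iz_0|-(\xi_i)_+\big)_+.$$

The two outputs are $g[1]=0$ and $g[2]=z_0-2^{a+1}V$. We have $(|u|-c)_+=(u-c)_++(-u-c)_+$ for $c\ge0$. So, with skip connections, this network has four layers and $q\asymp p$ parameters, all in $\mathbb G_{a+3}$.

Put

$$\lambda=2^{-2a-10},\qquad J=3\cdot10^{3(a+1)},\qquad b=(2a+10)(J+1).$$

For $i\le p$ and $j\le a$, let $x_{ij}$ have $\xi_i=\xi'_j=-4$, all other coordinates of $\xi$ and $\xi'$ equal to $4$, $z_0=-2^{-b}$ and $z=0$. Let $D$ be uniform on these $pa$ points, each with label $1$.

**Step 2: if digit $j$ of $w_i$ is zero, then $\psi_{g,1}(x_{ij},1)\le0.1$.** Consider an error point with $\xi_i,\xi_j'\le0$ and $(z_0,z)\ne0$. Then $z_0>0$ and $V\le2^{-a-1}z_0$. There are bits $\epsilon_l$ with $|\beta_l-\epsilon_lz_0|=\pi_l$, and

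$$\Big|\sum_l2^{l-1}\epsilon_l-w_i\Big|z_0\le2^{a-1}V<z_0,\qquad(1-\epsilon_j)z_0\le V<z_0.$$

So the $\epsilon_l$ are the digits of $w_i$, and $\epsilon_j=1$. This is a contradiction.

The last $a+1\ge2$ coordinates of the particle almost surely never hit the origin. Hence an error requires $\xi_i$ or $\xi'_j$ to become positive by time $1$. By the reflection principle, this has probability less than $0.1$.

**Step 3: if that digit is one, then $\psi_{g,1}(x_{ij},1)\ge0.9$.** Let $\tilde\omega$ denote the last $a+1$ coordinates of $\omega$, and put $s_h=\lambda^{2h}$. The vectors

$$Y_h=\frac{\tilde\omega_{s_h}-\tilde\omega_{s_{h+1}}}{\sqrt{s_h-s_{h+1}}},\qquad1\le h\le J,$$

are independent standard Gaussians. Let $Q$ be the box with zeroth side $[1,2]$, and with $l$th side $[3,4]$ or $[-2,-1]$ according as digit $l$ of $w_i$ is one or zero. Its Gaussian measure is at least $10^{-3(a+1)}$. So some $Y_h$ lies in $Q$ with probability at least $1-e^{-3}>0.95$.

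Take the least such $h$. At time $s_h$, the particle's coordinates $(z_0,z)$ equal $\sqrt{s_h-s_{h+1}}\,(Y_h+\varrho)$, where $\varrho$ comes from the starting point and $\tilde\omega_{s_{h+1}}$. For each fixed $h$, the latter is independent of $Y_1,\dots,Y_h$. Also $2^{-b}=\lambda^{J+1}$. Thus $\mathbb E[|\varrho|^2\mid h]\le2(a+2)\lambda^2$, and $|\varrho|>1/4$ has probability below $0.01$. By Doob's inequality, $(\xi,\xi')$ moves by more than $1$ before time $\lambda^2$ with probability at most $(p+a)\lambda^2<0.01$.

Outside these events, at time $s_h$ we have $0<z_0\le3\lambda$ and $|z_l|\le10z_0$. Moreover, $z_l>z_0$ when digit $l$ is one, and $z_l<0$ when it is zero. Hence all $\pi_l$ vanish, $v=w_iz_0$ and $\beta_j=z_0$. The other terms of $V$ vanish because their coordinates in $\xi,\xi'$ are at least $3>2^az_0$. So $V=0$, and the particle is in the error set.

**Step 4: choosing the weights.** Given the sample, set digit $j$ of $w_i$ to one exactly when $D(x_{ij})>\hat D(x_{ij})$. Steps 2 and 3 give

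$$\Psi_1(g)-\hat\Psi_1(g)=\sum_{i,j}(D-\hat D)(x_{ij})\big(\psi_{g,1}(x_{ij},1)-\tfrac12\big)\ge0.4\sum_{i,j}|D-\hat D|(x_{ij}).$$

Each $Z=m(\hat D-D)(x_{ij})$ is a centred binomial variable with variance $\nu\asymp m/(pa)$ and $\mathbb EZ^4\le\nu+3\nu^2$. Hölder's inequality gives

$$\mathbb E|Z|\ge\frac{\nu^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge c_0\min(\nu,\sqrt\nu).$$

Summing over the $pa$ points and dividing by $m$ proves the proposition. ∎
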